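# Worst-Case and Random-Decision Capacities of Formal Neurons Coincide for Optimal Inputs When Errors Are Tolerated

Claude

*Autonomous unpublished manuscript*

***Abstract*—A formal neuron with $n$ inputs can realize every set of decisions on $n$ well-chosen points, and a random set of decisions on about $2n$. We prove that this gap disappears once a fixed fraction $0<\epsilon<1/2$ of errors is tolerated. There is a constant $c_\epsilon$ such that some $(c_\epsilon-o(1))n$ vertices of the Boolean cube admit *every* set of decisions within the tolerance. Beyond this ratio, no choice of *real* inputs admits even a *random* set of decisions, except with exponentially small probability. The constant is given by a variational formula, not in closed form. It is at least $2/(1-2\sqrt{\epsilon(1-\epsilon)})$ and tends to $2$ as $\epsilon\to0$.**

**The two capacities also coincide for networks with a fixed number of first-layer neurons and a fixed output rule, when the random decisions come from a least favorable distribution. We deduce that random partitions are asymptotically optimal in the theorems of Radon and Tverberg with tolerance, when the number of parts is fixed and the tolerance is proportional to the dimension.**

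***Index Terms*—Capacity, error tolerance, formal neurons, threshold functions, Tverberg partitions, VC dimension.**

## I. Introduction

Two classical numbers measure what a formal neuron with $n$ weights can store. If every set of decisions must be realizable, the answer is the Vapnik–Chervonenkis (VC) dimension $n$. If only a typical set must be realizable, it is Cover's capacity $2n$ [2].

Venkatesh and Psaltis [1] asked how much is gained by allowing $\epsilon m$ errors among $m$ decisions. They admitted any reflection-invariant joint distribution of inputs in general position. When the neuron may choose its errors, they proved a lower capacity $2n/(1-2\epsilon)$ and an upper capacity $2\kappa_\epsilon n/(1-2\epsilon)$, where

$$H\left(\frac{1-2\epsilon}{2\kappa_\epsilon}\right)+H(\epsilon)=1,\qquad \kappa_\epsilon\ge1, \tag{1}$$

and $H$ is the binary entropy function. Reflection invariance makes the decisions effectively random. These bounds therefore promise nothing for a particular set of decisions on particular inputs, and they allow inputs of unlimited precision.

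We show that neither random decisions nor real inputs are needed. Whatever capacity some input distribution attains with errors is also attained on a fixed set of Boolean inputs, for all decisions at once. Our results, all for $n\to\infty$, are as follows.

- For a single neuron and $0<\epsilon<1/2$, the best capacity for all decisions on Boolean inputs and the best capacity for random decisions on real inputs are both asymptotic to $c_\epsilon n$. This is the least upper capacity valid for all the distributions of [1].
- The same holds for networks with a fixed number of first-layer neurons and a fixed output rule, at every positive tolerance below the error rate attainable with a vanishing number of weights per decision.
- For a single neuron, $c_\epsilon=2+\epsilon^{1/2+o(1)}$ as $\epsilon\to0$, and $c_\epsilon$ has order $(1-2\epsilon)^{-2}$ as $\epsilon\to1/2$.
- A layer of $n$ neurons can attach arbitrary $n$-bit contents to $(c_\epsilon-o(1))n$ suitably chosen Boolean keys, with at most $\epsilon n$ wrong bits in each recall. The constant is optimal.
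- For a fixed number of parts and tolerance proportional to the dimension, the tolerant Tverberg number divided by the dimension converges, and random partitions attain the limit.

Section II gives the definitions and discusses earlier work. Section III contains the theorems and proofs. The Appendix states three published results that we use.

We write $\mathbb B=\{-1,1\}$, and $x_n\sim y_n$ if $x_n/y_n\to1$. *Fair* decisions are independent and uniform on $\mathbb B$.

## II. Error Tolerance

An *input list* is a sequence $U=(u^1,\dots,u^m)$ of points of $\mathbb R^n$. Its *rate* is $n/m$.

*Definition 2.1:* A *rule* consists of an integer $h\ge1$, a finite set $\mathcal D$ of decisions, and, for each $a\in\mathcal D$, a nonempty open set $C_a\subset\mathbb R^h$ invariant under multiplication by positive scalars. An $h\times n$ weight matrix $W$ makes decision $a$ correctly on input $u$ if $Wu\in C_a$.

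The rule stays fixed as $n$ grows. A single neuron has $h=1$ and $C_{\pm1}=\pm(0,\infty)$. For $h$ neurons followed by a fixed circuit, such as majority or parity, each $C_a$ is a union of open orthants. A winner-take-all machine has $C_a=\{z:z_a>z_b\text{ for all }b\ne a\}$.

For a single neuron, a zero weighted sum thus counts as an error. An adjustable threshold removes ties on a finite list and costs one coordinate, so it changes none of our limits.

Following [1], we use a don't-care symbol $*$. A list $d\in(\mathcal D\cup\{*\})^m$ is *realizable* on $U$ if one matrix $W$ makes all its specified decisions correctly. For $d\in\mathcal D^m$, let $\operatorname{err}(U,d)$ be the least number of entries that must be replaced by $*$ to make $d$ realizable. We use three elementary facts.

**(P1)** The direct sum $U\oplus U'$ consists of the points $(u,0)$ and $(0,u')$. A concatenation of two decision lists is realizable on it exactly when each is realizable on its own summand.

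**(P2)** If a linear map carries $U'$ to $U$ point by point, every list realizable on $U$ is realizable on $U'$. In particular, $m$ points of $\{0,1\}^n$ may be replaced by $m$ *distinct* points of $\mathbb B^{n'}$ for any $n'\ge n+\log_2m+2$. To do so, replace each bit $x$ by $2x-1$, and append a binary code of the index and constant coordinates.

**(P3)** A sufficiently small perturbation of $U$ keeps every realizable list realizable, because there are finitely many lists and the sets $C_a$ are open.

*Definition 2.2:* Let $V_\epsilon(n)$ be the largest $m$ for which some list $U$ of $m$ distinct points of $\mathbb B^n$ has $\operatorname{err}(U,d)\le\epsilon m$ for all $d\in\mathcal D^m$. For a distribution $p$ on $\mathcal D$, let $R_\epsilon(n,p)$ be the supremum of those $m$ for which some list $U$ of $m$ points of $\mathbb R^n$ has

$$\mathbf P_p\{\operatorname{err}(U,d)\le\epsilon m\}\ge1/2.$$

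Here the entries of $d$ are independent with distribution $p$.

Always $V_\epsilon(n)\le R_\epsilon(n,p)$. For a single neuron, $V_0(n)=n$ and $R_0(n,\text{fair})=2n$.

Our constant is defined from random decisions and real inputs alone. For $\rho>0$, put

$$e_U(p)=\frac1m\,\mathbf E_p\operatorname{err}(U,d),\qquad e(\rho,p)=\inf_U e_U(p),\qquad e(\rho)=\max_p e(\rho,p), \tag{2}$$

where the infimum is over real input lists of all sizes with rate at most $\rho$.

*Lemma 2.3:* The functions $e_U(p)$ and $e(\rho,p)$ are 1-Lipschitz in $p$ for total variation distance, so the maximum in (2) exists. As functions of $\rho>0$, both $e(\rho,p)$ and $e(\rho)$ are convex, continuous and nonincreasing. They vanish at $\rho=1$ and are strictly decreasing where positive.

*Proof:* Changing one decision changes $\operatorname{err}$ by at most one, so coupling the decisions gives the first claim. Monotonicity in $\rho$ is clear.

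Given two input lists, take direct sums of copies to equalize their lengths, and then take the direct sum of the two results. This averages both the rates and the errors. Hence $e(\cdot,p)$ is bounded and midpoint convex, and so is convex and continuous. The same follows for $e$.

On the standard basis every decision list is realizable, so both functions vanish at $1$. Convexity then gives strict decrease where they are positive. ■

For $0<\epsilon<e(0+)$, define $c_\epsilon$ by

$$e(1/c_\epsilon)=\epsilon. \tag{3}$$

Most work on capacity with errors concerns one input distribution. For Gaussian inputs there are the replica calculation of Gardner and Derrida [3], the bounds of Stojnic [4], and a recent formula for the free energy [5]. Füredi [6] treated error-free decisions on random vertices of the cube.

The closest results on *all* decisions come from geometry. Larman [7] showed that one error does not suffice on $2n+3$ points of $\mathbb R^n$, even with an adjustable threshold. García-Colín and Larman [8], building on Ramírez Alfonsín [9], constructed $2n+t$ real points on which $t$ errors always suffice, for $2\le t\le n/2$. For real inputs, this already gives the limiting ratio $2$ as $\epsilon\to0$. Soberón [10] used random partitions to bound tolerant Tverberg numbers from above. Lopez and Soberón [11] found the order of their second term in fixed dimension. These results do not identify the two capacities at a fixed positive $\epsilon$.

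Our conclusion has an analogue in Berger's source coding game [12]. There the codebook is unrestricted, so several codebooks can simply be united. The obstacle here is that the whole codebook must come from one input list.

## III. Capacity Functions

### A. Error-Free Decisions

We begin with two constructions that lose no correct decisions. The first lets the weights select among $K$ input lists. The cost is negligible when one selection serves many blocks. Its separation of scales is a block form of the Lawrence construction used in [8], [9].

*Lemma 3.1:* Let $U_1,\dots,U_K$ each consist of $L$ points of $\mathbb R^\ell$, and let $B\ge1$. There is a list $X$ of $BL$ points of $\mathbb R^{(B+K-1)\ell}$ with the following property. If $d_1,\dots,d_B$ are all realizable on the same $U_c$, then their concatenation is realizable on $X$. Consequently, for all $d_1,\dots,d_B\in\mathcal D^L$,

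$$\operatorname{err}(X,d_1\cdots d_B)\le\min_{1\le c\le K}\sum_{t=1}^B\operatorname{err}(U_c,d_t). \tag{4}$$

*Proof:* Write $U_c=(u_c^1,\dots,u_c^L)$. Divide the coordinates into $B+K-1$ groups of size $\ell$, and let $M>1$. For $1\le t\le B$ and $1\le j\le L$, define $x^{t,j}$ to equal $M^{-b^2}u_b^j$ in group $t+b-1$, for $b=1,\dots,K$, and zero in the other groups.

For each $c$ and each list $d$ realizable on $U_c$, fix a realizing matrix $W_{c,d}$. Now let $c$ and $d_1,\dots,d_B$ be given. Put $A_{t+c-1}=W_{c,d_t}$ for $1\le t\le B$, and $A_g=0$ for all other $g$. Let $W$ equal $M^{2cg}A_g$ on group $g$. Since $2cb-b^2=c^2-(b-c)^2$,

$$Wx^{t,j}=M^{2c(t-1)+c^2}\Big(W_{c,d_t}u_c^j+\sum_{b\ne c}M^{-(b-c)^2}A_{t+b-1}u_b^j\Big).$$

There are finitely many matrices $W_{c,d}$, and they do not depend on $M$. The last sum therefore tends to zero as $M\to\infty$, uniformly in all the choices. If the $j$th entry of $d_t$ is $a\ne*$, then $W_{c,d_t}u_c^j$ lies in the open cone $C_a$. So one sufficiently large $M$ gives $Wx^{t,j}\in C_a$ in every case. ■

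The second construction replaces real inputs by bits, using only $1+\eta$ bits per coordinate. It rests on the disjoint recovery sets of a product of parity checks, a device familiar from coding for private information retrieval [13].

*Lemma 3.2:* Let $U$ consist of $L$ points of $\mathbb R^\ell$, and let $\eta>0$. There are integers $Q\ge1$ and $N\le(1+\eta)Q\ell$ and a list $X$ of $QL$ points of $\{0,1\}^N$ with the following property. If $d_1,\dots,d_Q$ are each realizable on $U$, then their concatenation is realizable on $X$.

*Proof:* By (P3) and scaling, we may assume that all coordinates of $U$ are integers of absolute value at most $2^{k-1}$, for some $k\ge1$. Choose $q$ with $(1+1/q)^k\le1+\eta$.

Let $f_1,\dots,f_q$ be the standard basis of $\mathbb R^q$, and put $f_0=-(f_1+\dots+f_q)$. For $a\in\Omega=\{0,\dots,q\}^k$, define

$$v_a=f_{a_1}\otimes\dots\otimes f_{a_k}.$$

The vectors $v_b$ with $b\in\{1,\dots,q\}^k$ are the standard basis of $\mathbb R^Q$, where $Q=q^k$.

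Fix such a $b$. For $I\subset\{1,\dots,k\}$, let $\Omega(b,I)$ consist of those $a$ that differ from $b$ in exactly the positions of $I$. Since $\sum_{i\ne j}f_i=-f_j$,

$$\sum_{a\in\Omega(b,I)}v_a=(-1)^{|I|}v_b.$$

These $2^k$ sets are disjoint, and half of them give each sign. Hence, for every integer $|z|\le2^{k-1}$, the vector $zv_b$ is the sum of the $v_a$ over some subset of $\Omega$.

Let $g_1,\dots,g_\ell$ be the standard basis of $\mathbb R^\ell$. Index $N=(q+1)^k\ell$ coordinates by pairs $(a,i)$, and let $\Pi$ be the linear map sending the corresponding basis vector to $v_a\otimes g_i$. Applying the last paragraph to each coordinate of $u^j$ gives a point $x^{b,j}\in\{0,1\}^N$ with $\Pi x^{b,j}=v_b\otimes u^j$. These images form the direct sum of $Q$ copies of $U$. The lemma follows from (P1) and (P2). ■

### B. Epsilon Reliability for All Decisions

*Theorem 3.3:* For every rule and every $\rho>0$,

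$$\lim_{m\to\infty}\ \min_U\ \max_{d\in\mathcal D^m}\frac{\operatorname{err}(U,d)}m=e(\rho),$$

where $U$ ranges over lists of $m$ distinct points of $\mathbb B^{\lfloor\rho m\rfloor}$. The limit is the same if $U$ ranges over all lists of $m$ points of $\mathbb R^{\lfloor\rho m\rfloor}$.

*Remarks:* We apply Lemma 3.1 twice. The first application handles all independent sources of decisions, and the second handles all individual decision lists. The averaging over permutations in the second step is Ahlswede's robustification idea [14].

*Proof:* A maximum is at least an expectation, so every list of rate at most $\rho$ has worst-case error fraction at least $e(\rho)$. For the other direction, fix $\eta>0$.

*Step 1: One list for all sources.* Choose distributions $p_1,\dots,p_K$ such that every $p$ is within $\eta$ of one of them. For each $c$, choose $U_c$ of rate at most $\rho$ with $e_{U_c}(p_c)\le e(\rho)+\eta$. By taking direct sums of copies and adding zero coordinates, we may give these lists a common length and dimension, still with rate at most $\rho$.

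Apply Lemma 3.1 with $B\ge K/\eta$. The resulting list $X$ has rate at most $(1+\eta)\rho$. By (4) and Lemma 2.3,

$$e_X(p)\le\min_c e_{U_c}(p)\le e(\rho)+2\eta\qquad\text{for every }p. \tag{5}$$

*Step 2: One list for all decisions.* Let $L$ be the length of $X$. Let $Z$ be the direct sum of $S\ge L/\eta$ copies of $X$, and let $Z_\pi$ be $Z$ reordered by a permutation $\pi$ of its $SL$ points.

Fix $d\in\mathcal D^{SL}$, with empirical distribution $p$, and take $\pi$ uniformly at random. Each copy of $X$ then receives $L$ decisions sampled from $d$ without replacement. Sampling with replacement gives independent decisions with distribution $p$, and it repeats an index with probability at most $\binom L2/(SL)\le\eta$. The two sampling laws thus differ by at most $\eta$ in total variation. From (5),

$$\mathbf E_\pi\operatorname{err}(Z_\pi,d)\le(e(\rho)+3\eta)SL\qquad\text{for every }d.$$

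Apply Lemma 3.1 to all $(SL)!$ lists $Z_\pi$, with at least $(SL)!/\eta$ blocks, and bound the minimum in (4) by the average. We obtain a list of rate at most $(1+\eta)^2\rho$ on which every decision list has error fraction at most $e(\rho)+3\eta$.

*Step 3: Boolean inputs.* Lemma 3.2 now gives a list $Y$ of zero-one vectors with the same error bound and with rate at most $(1+\eta)^3\rho$. Let $L_0$ be its length.

*Step 4: All large lengths.* Take the direct sum of $\lfloor m/((1+\eta)^4L_0)\rfloor$ copies of $Y$. Its dimension is at most $\rho m/(1+\eta)$. Bring its length up to $m$ by adding at most $4\eta m+L_0$ zero vectors, and count these as errors. For large $m$, (P2) turns the list into $m$ distinct points of $\mathbb B^{\lfloor\rho m\rfloor}$. Every decision list needs at most $(e(\rho)+7\eta)m+L_0$ errors. Since $\eta$ is arbitrary, the theorem follows. ■

*Theorem 3.4:* Fix a rule and $0<\epsilon<e(0+)$. Let $p^*$ attain the maximum in (2) at $\rho=1/c_\epsilon$. Then

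$$V_\epsilon(n)\sim R_\epsilon(n,p^*)\sim c_\epsilon n.$$

Moreover, for every $\lambda>0$ there is $\gamma>0$ such that every list $U$ of $m\ge(1+\lambda)c_\epsilon n$ points of $\mathbb R^n$ satisfies

$$e_U(p^*)\ge\epsilon+\gamma,\qquad \mathbf P_{p^*}\{\operatorname{err}(U,d)\le\epsilon m\}\le \exp(-2\gamma^2m). \tag{6}$$

*Proof:* We have $e(1/c_\epsilon,p^*)=\epsilon>0$. By Lemma 2.3, the number

$$\gamma=e\Big(\frac1{(1+\lambda)c_\epsilon},\,p^*\Big)-\epsilon$$

is positive. This gives the first inequality in (6), and Lemma A.1 gives the second. Hence $\limsup R_\epsilon(n,p^*)/n\le c_\epsilon$.

If $\rho>1/c_\epsilon$, then $e(\rho)<\epsilon$. Theorem 3.3 with $m=\lfloor n/\rho\rfloor$, after padding with constant coordinates, gives $V_\epsilon(n)\ge\lfloor n/\rho\rfloor$ for large $n$. Hence $\liminf V_\epsilon(n)/n\ge c_\epsilon$. Finally, $V_\epsilon(n)\le R_\epsilon(n,p^*)$. ■

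### C. A Single Neuron

For a single neuron, fair decisions are least favorable, and the errors can be spread evenly over the inputs. The use of translates to turn a typical guarantee into a universal one follows Lautemann [15].

*Theorem 3.5:* For a single neuron, $e(\rho)=e(\rho,\text{fair})$ for all $\rho>0$.

Further, let $0<\epsilon<e(0+)$ and $0<\lambda<1$. For all large $n$ and all $m\le(1-\lambda)c_\epsilon n$, there are $m$ distinct points of $\mathbb B^n$ with the following property. For every $d\in\mathbb B^m$, some probability distribution on the weights errs at each individual point with probability at most $\epsilon$.

*Proof:* Call an input list *$\beta$-uniform* if, for every $d$, there is a random set $F$ of indices such that $d$ becomes realizable with don't-cares on $F$, and each index lies in $F$ with probability at most $\beta$. Such a list has worst-case error fraction at most $\beta$.

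Fix $\rho,\eta>0$, and put $\beta=e(\rho,\text{fair})+\eta$. Choose $U=(u^j)_{j\in\mathbb Z/L\mathbb Z}$ of rate at most $\rho$ with $e_U(\text{fair})\le\beta$. For each $d$, fix a smallest error set $F(d)$ on $U$. Define

$$U_{s,z}=(s^ju^{j+z})_j,\qquad s\in\mathbb B^L,\quad z\in\mathbb Z/L\mathbb Z.$$

Decisions $d$ on $U_{s,z}$ amount to the decisions $d'$ on $U$ given by $d'^{\,j+z}=s^jd^j$. So they are realizable with don't-cares on $F(d')-z$. If $(s,z)$ is uniformly random, then $d'$ is fair and independent of $z$, whatever $d$ is. Each index therefore lies in $F(d')-z$ with probability exactly $e_U(\text{fair})$.

Apply Lemma 3.1 to these $L2^L$ lists, with $B\ge L2^L/\eta$, and use the same random $(s,z)$ in every block. The result is $\beta$-uniform and has rate at most $(1+\eta)\rho$. Thus $e((1+\eta)\rho)\le e(\rho,\text{fair})+\eta$. Letting $\eta\to0$ proves the first claim.

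For the second, choose $\rho>1/c_\epsilon$ and $\eta>0$ such that $\beta\le\epsilon$ and $(1+\eta)^2\rho(1-\lambda)c_\epsilon<1$. Lemma 3.2 gives a $\beta$-uniform zero-one list of rate at most $(1+\eta)^2\rho$ and some length $L_0$. Take the direct sum of $\lceil m/L_0\rceil$ copies and delete the surplus points. The list remains $\beta$-uniform, and its dimension is at most $(1+\eta)^2\rho(m+L_0)$. For large $n$, (P2) places it in $\mathbb B^n$. ■

These theorems identify the best upper bound in the exhaustive protocol of [1]. Suppose that the law of the inputs is invariant under reflection of any individual point. Then $\operatorname{err}$ has the same law for fixed decisions as for fair ones, so (6) makes $c_\epsilon n$ an upper capacity. Conversely, perturb the points of Theorem 3.5 into general position and reflect them independently at random. This is a distribution allowed in [1], and under it the tolerance is always met.

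We next estimate the constant.

*Theorem 3.6:* For a single neuron, $e(0+)=1/2$, and for all $\rho,\epsilon>0$,

$$2\rho+2\epsilon+\sqrt{8\rho\epsilon}>1\quad\Longrightarrow\quad e(\rho)\le\epsilon. \tag{7}$$

For $0<\epsilon<1/2$, with $A$ the absolute constant of Lemma A.2,

$$\frac2{1-2\sqrt{\epsilon(1-\epsilon)}}\ \le\ c_\epsilon\ \le\ \min\left\{\frac{2\kappa_\epsilon}{1-2\epsilon},\ \frac{A^2}{(1-2\epsilon)^2}\right\}. \tag{8}$$

*Remarks:* The upper bounds are known: the first is the counting bound of [1], and the second is the standard VC bound. As $\epsilon\to0$, (8) gives

$$2+(4-o(1))\sqrt\epsilon\le c_\epsilon\le2+O\big(\sqrt{\epsilon\log(1/\epsilon)}\big).$$

The left side of (8) is always at least $2/(1-2\epsilon)^2$, so $\kappa_\epsilon\ge1/(1-2\epsilon)$. The assertion in [1] that $\kappa_\epsilon<505$ therefore fails near $\epsilon=1/2$. Their upper capacity theorem, with $\kappa_\epsilon$ defined by (1), is unaffected.

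*Proof:* By Theorem 3.5, it suffices to consider fair decisions and real inputs.

For (7) we use Lawrence inputs [9] with random signs. Let $a_{ij}$, $i,j\ge1$, be independent fair signs, and put $u^j_i=a_{ij}4^{2ij}$ for $i\le n$ and $j\le m$. Given $0=j_0\le j_1\le\dots\le j_n=m$ and signs $s_i$, take

$$w_i=s_i\,4^{-\sum_{1\le l<i}(2j_l+1)}.$$

In $w\cdot u^j$, the magnitude of term $i+1$ divided by that of term $i$ is $4^{2j-2j_i-1}$. So for $j_{i-1}<j\le j_i$, the other terms together have magnitude at most $2/3$ of that of term $i$, and the output is $s_ia_{ij}$.

Thus the neuron can carry out any *plan* that moves through the coordinates in increasing order as $j$ grows, and fixes one sign for each coordinate that it uses.

Fix the decisions, and for the moment allow infinitely many coordinates. For each $k\ge0$ we build, point by point, a plan with at most $k$ errors. Let $1+y_k$ be its current coordinate. Initially every plan is at coordinate $1$ with sign $+1$. At each new point, all plans are updated simultaneously as follows.

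- If $k\ge1$ and $y_k=y_{k-1}$, replace plan $k$ by the old plan $k-1$ and stay at its current coordinate. This adds at most one error to a plan that had at most $k-1$.
- Otherwise, stay if the current coordinate and sign give the correct output. If they do not, advance one coordinate and choose the new sign to make the output correct.

The order $y_0\ge y_1\ge\cdots$ is preserved. The plans covered by the second case are at distinct coordinates. They therefore inspect distinct new signs $a_{ij}$, and they advance independently, each with probability $1/2$. Hence the cells $\{(i,k+1):1\le i\le y_k\}$ evolve as the corner growth process of Lemma A.3.

Take $n=\lfloor\rho m\rfloor$ and $k=\lfloor\epsilon m\rfloor$. Under the hypothesis of (7), the cell $(n,k+1)$ is still empty at time $m$ with probability tending to one. In that event plan $k$ uses at most $n$ coordinates. Averaging over fair decisions, some choice of the signs $a_{ij}$ has $e_U(\text{fair})\le\epsilon+o(1)$. This proves (7). For $\epsilon<1/2$, its hypothesis is equivalent to $\rho>\frac12-\sqrt{\epsilon(1-\epsilon)}$, which gives the lower bound in (8).

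For the upper bounds, note that $\operatorname{err}(U,d)$ is at least the Hamming distance from $d$ to the family $\mathcal F(U)$ of Lemma A.2. For lists of rate at most $\rho\le1/2$ and for $\epsilon<1/2$, a union bound gives

$$\mathbf P\{\operatorname{err}(U,d)\le\epsilon m\}\le2^{m(H(\rho)+H(\epsilon)-1)}.$$

Direct sums of copies make $m$ arbitrarily large without changing $e_U$. So $e(\rho)\ge\epsilon$ whenever $H(\rho)+H(\epsilon)<1$, which gives the first upper bound. Lemma A.2 also gives $1-2e(\rho)\le A\sqrt\rho$. This yields the second upper bound and $e(0+)\ge1/2$. Taking $\epsilon=1/2$ in (7) gives $e(0+)\le1/2$. ■

The even spread of errors gives a result on one-step associative recall.

*Corollary 3.7:* Consider a layer of $n$ neurons with the same $n$ inputs. Fix $0<\epsilon<1/2$ and $0<\lambda<1$, and let $n$ be large.

1. If $m\le(1-\lambda)c_\epsilon n$, there are $m$ keys in $\mathbb B^n$ such that, for all contents $y^1,\dots,y^m\in\mathbb B^n$, some weight matrix recalls every $y^\alpha$ from its key with at most $\epsilon n$ wrong bits.
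2. If $m\ge(1+\lambda)c_\epsilon n$, then for any keys in $\mathbb R^n$, independent uniform contents admit such a matrix with probability at most $\exp(-2\gamma^2mn)$, with $\gamma$ as in (6).

*Proof:* By Lemma 2.3, $c_\epsilon$ is continuous in $\epsilon$. So we may apply Theorem 3.5 with some $\epsilon'<\epsilon$ and with $\lambda/2$. Draw the weights of the $n$ neurons independently from the distributions that it provides. By Lemma A.1, some recall has more than $\epsilon n$ wrong bits with probability at most $m\exp(-2(\epsilon-\epsilon')^2n)<1$. This proves the first part.

For the second, the least total number of wrong bits has mean at least $(\epsilon+\gamma)mn$, by (6). Changing one content bit changes it by at most one, so Lemma A.1 applies. ■

### D. Partitions with Tolerance

A partition of a finite subset of $\mathbb R^n$ into $r$ parts has *tolerance* $t$ if the convex hulls of the parts still have a common point after any $t$ or fewer points are deleted. Let $N(t,n,r)$ be the least $N$ such that every $N$-point set has such a partition [10], [11].

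*Theorem 3.8:* Fix an integer $r\ge2$ and $\tau>0$. Then

$$\nu=\lim_{n\to\infty}\frac{N(\lfloor\tau n\rfloor,n,r)}n$$

exists and is finite. There is a distribution $p$ on the $r$ parts with the following property. For every $\lambda>0$, assigning the points of any set of at least $(1+\lambda)\nu n$ points of $\mathbb R^n$ independently according to $p$ gives tolerance $\lfloor\tau n\rfloor$ with probability tending to one, uniformly in the set.

For $r=2$, the distribution $p$ may be taken uniform, and $\nu\ge2+2\tau+\sqrt{8\tau}$.

*Remarks:* For $r=2$, the lower bounds stated in [8] and [10] give $2+\tau$ and $1+2\tau$, respectively.

*Proof:* Let $X_1,\dots,X_r$ be finite sets. By Gordan's theorem of the alternative, exactly one of the following holds.

- There are affine functions $f_1,\dots,f_r$ with sum zero such that $f_a>0$ on $X_a$ for every $a$.
- There are coefficients $\mu_x\ge0$, not all zero, for which $\sum_{x\in X_a}\mu_x(x,1)$ does not depend on $a$.

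The second alternative says that the convex hulls meet. Use the rule on $\{z\in\mathbb R^r:\sum_a z_a=0\}\cong\mathbb R^{r-1}$ with $C_a=\{z:z_a>0\}$. A partition $d$ then has tolerance $t$ exactly when $\operatorname{err}(U,d)>t$, where $U$ lists the points $(x,1)$.

We first check that $e(0+)>0$ for this rule. Each matrix $W$ makes at least one of the $r$ decisions wrong at every point. By Lemma A.2, a list of rate at most $\rho\le1/2$ has at most $2^{rmH(\rho)}$ patterns of wrong decisions. For uniform decisions, Lemma A.1 shows that each pattern gives at most $m/(2r)$ errors with probability at most $\exp(-m/(2r^2))$. A union bound, with $m$ made large by direct sums, gives $e(\rho)\ge1/(2r)$ for small $\rho$.

The function $\phi(x)=x\,e(1/x)$ is therefore continuous, zero at $1$, unbounded, and strictly increasing where positive. Define $\nu$ by $\phi(\nu)=\tau$.

Let $0<x<\nu$. Theorem 3.3 gives $\lfloor xn\rfloor$ distinct points of $\mathbb R^n$ on which every partition has at most $(\phi(x)+o(1))n$ errors. Appending the coordinate $1$ does not increase this number, which is less than $\lfloor\tau n\rfloor$ for large $n$. No subset has a tolerant partition either, since one would extend to the whole set. So $N(\lfloor\tau n\rfloor,n,r)>\lfloor xn\rfloor$.

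Conversely, let $p$ attain the maximum in (2) at $1/\nu$, and let $m\ge(1+\lambda)\nu n$. For large $n$ we have $(n+1)/m\le1/\nu$, so

$$\mathbf E_p\operatorname{err}(U,d)\ge\frac{\tau m}\nu\ge\tau n+\frac{\lambda\tau}{(1+\lambda)\nu}\,m.$$

Lemma A.1 proves the claim about random partitions, and with it the limit.

For $r=2$ the rule is a single neuron, so $p$ may be uniform. Put $\rho=1/\nu$ and $\epsilon=\tau/\nu=e(\rho)$. If the hypothesis of (7) held, it would also hold for a smaller $\epsilon$, which is impossible. Its failure is the inequality $\nu\ge2+2\tau+\sqrt{8\tau}$. ■

## IV. Conclusion

When the inputs may be chosen, the gap between the VC dimension and Cover's capacity comes from demanding exactness. With any fixed positive tolerance, arbitrary decisions on Boolean inputs can be stored at the best rate available for random decisions on real inputs. The inputs are specially designed and their blocks are very large. We make no such claim for Gaussian or uniformly random inputs.

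We have not found $c_\epsilon$ in closed form, and (8) leaves a factor of order $\sqrt{\log(1/\epsilon)}$ in $c_\epsilon-2$. Our network theorem does not cover trainable later layers. Corollary 3.7 concerns chosen keys, not autoassociative recall of random patterns. The case of exactly one error, which is McMullen's problem [7], [9], lies outside the method.

## Appendix: Three Quoted Results

*Lemma A.1 (McDiarmid [16]):* Let $F$ be a function of $N$ independent random variables that changes by at most $1$ when one variable changes. For $x>0$, each of $\mathbf P\{F\ge\mathbf EF+x\}$ and $\mathbf P\{F\le\mathbf EF-x\}$ is at most $\exp(-2x^2/N)$.

*Lemma A.2 (Sauer–Shelah and Dudley bounds; see [17, Sec. 8.3]):* Let $U$ consist of $m$ points of $\mathbb R^n$. Let $\mathcal F(U)\subset\mathbb B^m$ consist of the vectors that equal $+1$ exactly where $w\cdot u^\alpha>0$, for some $w$. This family has VC dimension at most $n$. Consequently $|\mathcal F(U)|\le2^{mH(n/m)}$ if $n\le m/2$, and for fair $d$ and an absolute constant $A$,

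$$\mathbf E\max_{f\in\mathcal F(U)}\sum_\alpha d^\alpha f^\alpha\le A\sqrt{nm}.$$

*Lemma A.3 (Jockusch, Propp and Shor [18]; see also [19]):* Start with all cells of $\{1,2,\dots\}^2$ empty. At each step, every empty cell whose left and lower neighbors, where they exist, are occupied becomes occupied independently with probability $1/2$. Let $T(i,j)$ be the time at which $(i,j)$ is occupied. For $x,y>0$,

$$\frac{T(\lfloor xm\rfloor,\lfloor ym\rfloor)}m\to2x+2y+\sqrt{8xy}\qquad\text{in probability as }m\to\infty.$$
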